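\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Ub}{\bar{U}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}

\title{The Minimax Estimation Error of Learning Precoding Policy with GNN and CNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks (DNNs) for precoding are trained without labels, by maximizing the sum rate on sampled channels. The estimation error bounds of Zhao, Guo, and Yang for this task decay as $M^{-1/2}$ with the number $M$ of samples, grow with the product of the weight norms, and have no matching lower bound. In this paper, we determine the order of the worst-case estimation error for their edge-update graph neural network (GNN), circular convolutional neural network (CNN), and fully connected neural network (FNN). With $K$ users, $N$ antennas, $r=\min\{K,N\}$, and peak signal-to-noise ratio $\rho\geq1$, it is
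$r\ln(1+\rho/r)\min\{1,\sqrt{\alpha d/M}+d/M\}$ under mild conditions on the sizes. Here $\alpha$ is the normalized approximation error, and $d$ is the product of the number of parameters, the depth, and an explicit logarithm. The upper bound needs no norm constraint and no Lipschitz loss. The lower bound holds for every training algorithm, even though the channels and the utility are known exactly. It rests on channels for which the best precoder changes abruptly for many users at once. As a consequence, the FNN needs $\Theta(K^2N^2)$ times as many samples as the GNN.
\end{abstract}

\section{Introduction}

Multi-user precoding is usually computed by iterative algorithms \cite{shi}, which must be rerun for every channel realization. A deep neural network (DNN) can replace them by a single forward pass \cite{kim}. The price is a training phase, whose cost depends on how many channel samples have to be collected.

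Parameter sharing is the usual way to lower this cost. Zhao, Guo, and Yang \cite{zhao} designed a graph neural network (GNN) for precoding, called the EdgeGNN. They compared it with circular and linear convolutional neural networks (CCNN and LCNN) and with the fully connected neural network (FNN). Their main theoretical result \cite[Prop.~2]{zhao} bounds the estimation errors of these DNNs. If the channel norm, the Lipschitz constant of the loss, and the ratios of Frobenius to spectral norms are regarded as constants, its leading term has order
\begin{equation}\label{eq:old}
(L\Gamma)^{1/4}\sqrt{p/M}.
\end{equation}
Here $L$ is the depth, $p$ is the number of trainable parameters, $M$ is the number of samples, and $\Gamma$ is the product of the spectral norms of the layers and the Lipschitz constants of the activations. By comparing these upper bounds, they inferred that the FNN needs on the order of $K^2N^2$ times as many samples as the EdgeGNN in a system with $K$ users and $N$ antennas.

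The true size of the estimation error, and hence the true gain from parameter sharing, was left undetermined.

\subsection{Related Works}

\textit{Norm-based bounds} control the estimation error through the size of the weights \cite{bft,grs,bcc}. The bound \eqref{eq:old} follows the method of Lin and Zhang \cite{lin}. The argument of Long and Sedghi \cite{long} makes the dependence on $\Gamma$ logarithmic. Ou and B\"olcskei \cite{ou} found the exact order of the metric entropy of FNNs with bounded weights. To bound the estimation error with these results, one needs a loss that is Lipschitz in the network output.

\textit{Counting bounds} do not restrict the weights. The Vapnik--Chervonenkis (VC) dimension of piecewise linear networks is $pL$ up to a logarithmic factor \cite{bmm,bhlm}, and the upper bound has been extended to GNNs \cite{morris} and to group convolutional networks \cite{sep}. For the DNNs considered here, with $C$ features per layer, this method gives a metric entropy of order $pL\ln(KNCL/\epsilon)$ at scale $\epsilon$.

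\textit{Lower bounds} of the form $\sqrt{\alpha d/M}$ and $d/M$ are classical in classification, where $d$ is the VC dimension and $\alpha$ is the smallest error in the class \cite{ehkv,dl}. Their proofs let an adversary choose the labels.

In wireless communications, Shen et al.\ \cite{shen} compared error bounds of a vertex-GNN and an FNN. We are not aware of a lower bound on the estimation error of sum rate maximization that holds for all training algorithms.

\subsection{Motivations and Contributions}\label{sec:mot}

Three features of precoding lie outside these analyses. First, the DNNs trained in \cite{zhao} normalize their output to meet the power constraint. The loss is then not Lipschitz in the raw output, and norm constraints do not restrict the learnable policies at all. Second, the optimal policy is at least as good as any DNN on every single channel, which should make learning faster. Third, there are no labels for an adversary to choose. The learner knows the utility and can compute the optimal precoder of any channel, so a large VC dimension does not by itself show that samples are needed.

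We therefore ask two questions: (Q1) how fast does the estimation error of unsupervised training decay, and (Q2) how many samples does the best possible training algorithm need?

Our contributions are as follows.
\begin{itemize}
\item We prove an upper bound that contains no weight norm and no Lipschitz constant. It moves from the rate $M^{-1/2}$ to the rate $M^{-1}$ as the approximation error decreases. The underlying entropy bound is of order $p[L\ln(KNCL)+\ln(1/\epsilon)]$, so the depth no longer multiplies $\ln(1/\epsilon)$.
\item We prove a lower bound for the sum rate itself, with perfect channel knowledge, for all training algorithms and all peak signal-to-noise ratios (SNRs) from $0$~dB upward. The key step is to construct channels on which two very different precoders are exactly optimal at the same time.
\item Under the size conditions of Proposition~\ref{prop:main}, the two bounds agree up to constant factors in the SNR, the numbers of users and antennas, the width, the depth, the sample size, and the approximation error. This proves the sample complexity ratios suggested in \cite{zhao}.
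\end{itemize}

Section~II describes the policy and the DNNs. Section~III states and discusses the bounds, and Section~IV concludes. The proofs are in the appendices.

Notations: $\|\cdot\|$ is the Frobenius or Euclidean norm, $\|\cdot\|_\sigma$ is the spectral norm, $x_+=\max\{x,0\}$, $[n]=\{0,\ldots,n-1\}$, and $1[\cdot]$ is an indicator. The letters $c,c_0,c_1,\ldots$ and the symbol $\mathcal{O}$ refer to positive absolute constants. Rates are in nats. We do not discuss the measurability of suprema.

\section{GNN and CNNs for Learning Precoding Policy}

This section recalls the precoding problem and the architectures of \cite{zhao}.

\subsection{Precoding Policy}

A base station with $N$ antennas serves $K$ single-antenna users. The channel matrix is $\bH=[\bh_1,\ldots,\bh_K]^\Hm\in\mathbb{C}^{K\times N}$, and the precoding matrix is $\bV=[\bv_1,\ldots,\bv_K]^\Hm$. We absorb the transmit power and the noise variance into $\bH$. The task is then to maximize
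\begin{equation}\label{eq:rate}
U(\bH,\bV)=\sum_{k=1}^K\ln\Big(1+\frac{|\bh_k^\Hm\bv_k|^2}{1+\sum_{j\neq k}|\bh_k^\Hm\bv_j|^2}\Big)\quad\text{subject to }\|\bV\|\leq1 .
\end{equation}
Let $f^\star$ be an optimal policy and $U^\star(\bH)=U(\bH,f^\star(\bH))$. We call $\rho$ the \emph{peak SNR} if $\|\bH\|_\sigma^2\leq\rho$. In this case,
\begin{equation}\label{eq:Ubar}
0\leq U(\bH,\bV)\leq\Ub\triangleq r\ln(1+\rho/r),\qquad r=\min\{K,N\}.
\end{equation}
Indeed, the sum rate is at most the mutual information $\ln\det(\mathbf{I}+\bH\bV^\Hm\bV\bH^\Hm)$ achieved by cooperating users, and $\bH\bV^\Hm\bV\bH^\Hm$ has rank at most $r$ and trace at most $\rho$.

\subsection{Structure of the DNNs}\label{sec:dnn}

Layer $l$ of a DNN holds a vector $\mathbf{d}^{(l)}_{k,n}\in\mathbb{R}^{C_l}$ on each edge $(k,n)$ between a user and an antenna. These vectors form a tensor $\bD^{(l)}$. We take $C_0=C_L=2$ for the real and imaginary parts, and $C_l=C\geq2$ otherwise. Starting from $\bD^{(0)}=\bH$, the DNN computes
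\begin{equation}\label{eq:net}
\mathrm{vec}(\bD^{(l)})=\phi\big(\mathbf{W}^{(l)}\mathrm{vec}(\bD^{(l-1)})\big),\qquad f(\bH)=\bD^{(L)}/\|\bD^{(L)}\|.
\end{equation}
Here $\phi(x)=\max\{x,\nu x\}$ with a fixed $\nu\in[0,1)$ is the (leaky) ReLU. It is omitted in layer $L$, and we set $\mathbf{0}/0=\mathbf{0}$. The activation and the normalization are those of the simulations in \cite{zhao}.

Each $\mathbf{W}^{(l)}$ is assembled from $q$ free matrices of size $C_l\times C_{l-1}$.
\begin{itemize}
\item \textbf{EdgeGNN:} edge $(k,n)$ receives $\mathbf{O}\mathbf{d}_{k,n}+\mathbf{P}\sum_{n'}\mathbf{d}_{k,n'}+\mathbf{Q}\sum_{k'}\mathbf{d}_{k',n}$, so $q=3$.
\item \textbf{CCNN and LCNN:} edge $(k,n)$ receives $\sum_{i\in[H_\mathrm{conv}],j\in[W_\mathrm{conv}]}\mathbf{Q}_{i,j}\mathbf{d}_{k+i,n+j}$, with circular and zero padding respectively, so $q=H_\mathrm{conv}W_\mathrm{conv}$.
\item \textbf{FNN:} there is one matrix for each ordered pair of edges, so $q=K^2N^2$.
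\end{itemize}
The number of trainable parameters is $p=q\sum_lC_lC_{l-1}\leq qC^2L$. The hypothesis space $\mathcal{F}$ consists of the policies \eqref{eq:net} for all parameter vectors $\boldsymbol\theta\in\mathbb{R}^p$.

Since $\phi$ is positively homogeneous, multiplying any $\mathbf{W}^{(l)}$ by a positive number does not change $f$. Hence the norm constraints of \cite[Prop.~2]{zhao}, with any positive radii, leave $\mathcal{F}$ unchanged. Our bounds hold with or without them. For the same reason, each $f\in\mathcal{F}$ is \emph{scale invariant}: $f(t\bH)=f(\bH)$ for all $t>0$.

\section{Understanding the Estimation Error}

In this section, we answer Q1 by an upper bound and Q2 by a matching lower bound. We then treat other utilities and activations.

\subsection{Preliminary}

Let $\mathcal{R}(f)=\mathbb{E}[U(\bH,f(\bH))]$. The approximation error of the DNN and the estimation error of a policy $f$ are
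\[
\mathcal{A}=\mathcal{R}(f^\star)-\sup_{f'\in\mathcal{F}}\mathcal{R}(f'),\qquad
\mathcal{E}(f)=\sup_{f'\in\mathcal{F}}\mathcal{R}(f')-\mathcal{R}(f).
\]
For $0<\alpha\leq1$, let $\mathcal{P}(\rho,\alpha)$ be the set of channel distributions with peak SNR $\rho$ and $\mathcal{A}\leq\alpha\Ub$. Taking $\alpha=1$ puts no restriction on $\mathcal{A}$.

The training set consists of $M$ independent channels from the same distribution. A \emph{training algorithm} is any map, possibly randomized, from training sets to $\mathcal{F}$. An \emph{empirical maximizer} is a policy in $\mathcal{F}$ whose average utility on the training set is within $\Ub/M$ of the supremum over $\mathcal{F}$.

To each $f\in\mathcal{F}$ we attach the normalized regret
\[
g_f(\bH)=\big[U^\star(\bH)-U(\bH,f(\bH))\big]/\Ub\in[0,1],
\]
and we write $\mathcal{G}=\{g_f:f\in\mathcal{F}\}$. Let $\mathcal{N}(\mathcal{G},\epsilon)$ be the supremum of the $\epsilon$-covering numbers of $\mathcal{G}$ in $L_2(Q)$, over all finitely supported distributions $Q$ with peak SNR $\rho$.

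\subsection{How Fast Does the Estimation Error Decay?}

We first bound the size of $\mathcal{G}$.

\begin{lemma}[\textbf{Covering number}]\label{lem:cover}
For each of the four DNNs and $0<\epsilon\leq1$,
\[
\ln\mathcal{N}(\mathcal{G},\epsilon)\leq c\,pL\ln(KNCL)+8p\ln(1/\epsilon).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

The term $U^\star$ does not depend on $f$. Unsupervised training therefore minimizes the empirical mean of the nonnegative function $g_f$, without ever computing $U^\star$. The variance of $g_f$ is at most its mean, and this yields a faster rate.

\begin{proposition}\label{prop:upper}
Consider any of the four DNNs, any distribution in $\mathcal{P}(\rho,\alpha)$, and $0<\delta<1$. Let $\epsilon_M=\min\{1,\alpha+p/M\}$ and
\[
\Delta=pL\ln(KNCL)+p\ln(1/\epsilon_M)+\ln(1/\delta).
\]
With probability at least $1-\delta$, every empirical maximizer $\hat f$ satisfies
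\begin{equation}\label{eq:upper}
\mathcal{E}(\hat f)\leq c\,\Ub\Big(\sqrt{\frac{\alpha\Delta}{M}}+\frac{\Delta}{M}\Big).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The factor $\Gamma^{1/4}$ in \eqref{eq:old} can be exponential in $L$, whereas $\Delta$ is nearly quadratic in $L$. The SNR enters \eqref{eq:upper} only through the rate scale $\Ub$.

The answer to Q1 in Section~\ref{sec:mot} is thus that the approximation error controls the estimation error. The estimation error is of order $\Ub\Delta/M$ or less until it falls below $\alpha\Ub$, and only then can the rate slow to $M^{-1/2}$.

\subsection{How Many Samples Does Every Algorithm Need?}

A DNN must use the same precoder for $t_0\bH$ and $t_1\bH$, although the best precoder depends on the gain. The gain can therefore act as a hidden label. For a lower bound of order $M^{-1/2}$, an arbitrarily small change in the distribution of the gain must cause a jump of the best precoder. For the factor $\Ub$, the jump must involve many users, although they share one power budget.

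Call $(\bH_0,t_0,t_1,\bV_0,\bV_1)$ an \emph{instance} if
\begin{itemize}
\item $\bH_0$ is real, $t_i>0$, $t_i^2\|\bH_0\|_\sigma^2\leq\rho/2$, and $\|\bV_i\|=1$ for $i=0,1$;
\item the triple of $(k,n)$ entries of $\bH_0,\bV_0,\bV_1$ takes at most seven values as $(k,n)$ varies.
\end{itemize}
For an instance, define on the ball $\|\bV\|\leq1$ the functions
\[
U_i(\bV)=U(t_i\bH_0,\bV),\qquad F_\lambda=\lambda U_1+(1-\lambda)U_0,\qquad G=U_1-U_0.
\]

\begin{lemma}[\textbf{Competing precoders}]\label{lem:inst}
There is $c_0\in(0,1]$ such that the following hold for all $K\geq3$, $N\geq2$, and $\rho\geq1$.
\begin{itemize}
\item[(a)] There are an instance and $\lambda_0\in[1/3,2/3]$ such that $\bV_0$ and $\bV_1$ both maximize $F_{\lambda_0}$, and $G(\bV_1)-G(\bV_0)\geq c_0\Ub$.
\item[(b)] There is an instance such that $\bV_i$ maximizes $U_i$ for $i=0,1$, and $U_0(\bV)+U_1(\bV)\leq U_0(\bV_0)+U_1(\bV_1)-c_0\Ub$ for all $\bV$.
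\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inst}.
\end{proof}

Next, we show that a DNN can choose freely between $\bV_0$ and $\bV_1$ on many channels close to $\bH_0$. For the CCNN, we assume in this subsection that $q\geq2$, that $H_\mathrm{conv}$ divides $K$, and that $W_\mathrm{conv}$ divides $N$. Define
\begin{equation}\label{eq:d}
d=qC^2L^2\ln(SC),\qquad S=\begin{cases}KN&\text{for the EdgeGNN and the FNN},\\ q&\text{for the CCNN}.\end{cases}
\end{equation}

\begin{lemma}[\textbf{Memorization}]\label{lem:mem}
There are $c,c_1$ such that the following holds for the EdgeGNN, the CCNN, and the FNN when $C,L\geq c_1$ and $S\geq2$. There is a finite set $\mathcal{I}$ with $|\mathcal{I}|\geq cd$ such that, for every instance, each neighborhood of $\bH_0$ contains channels $\bH_a$, $a\in\mathcal{I}$, with this property: for every $b\in\{0,1\}^{\mathcal{I}}$, some $f_b\in\mathcal{F}$ satisfies $f_b(\bH_a)=\bV_{b_a}$ for all $a$.
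\end{lemma}
\begin{proof}
See Appendix~\ref{app:mem}.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $K\geq3$, $N\geq2$, $\rho\geq1$, $C,L\geq c_1$, $0<\alpha\leq1$, and $M\geq1$. For the EdgeGNN, the CCNN, or the FNN, and for every training algorithm $\hat f$, there is a distribution in $\mathcal{P}(\rho,\alpha)$ under which
\[
\mathbb{E}\,\mathcal{E}(\hat f)\geq c\,\Ub\min\Big\{1,\sqrt{\frac{\alpha d}{M}}+\frac{d}{M}\Big\}.
\]
This remains true if $\hat f$ may be any scale invariant policy.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proposition covers algorithms that augment the data, generate synthetic channels, or use exactly optimal precoders as labels. Combining the two bounds gives our main result.

\begin{proposition}\label{prop:main}
In the setting of Proposition~\ref{prop:lower}, fix $\kappa\geq1$. Suppose that $L\leq(KNC)^\kappa$ and $\alpha+p/M\geq(KNC)^{-\kappa L}$. For the CCNN, suppose also that $KN\leq(qC)^\kappa$. Then
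\begin{equation}\label{eq:main}
\inf_{\hat f}\sup_{\mathcal{P}(\rho,\alpha)}\mathbb{E}\,\mathcal{E}(\hat f)
=\Theta\bigg(r\ln\Big(1+\frac{\rho}{r}\Big)\min\Big\{1,\sqrt{\frac{\alpha d}{M}}+\frac{d}{M}\Big\}\bigg),
\end{equation}
where the infimum is over all training algorithms and the constants depend only on $\kappa$. Every empirical maximizer attains this order.
\end{proposition}
\begin{proof}
The conditions and $p\leq qC^2L$ show that $\Delta-\ln(1/\delta)$ is at most $d$ times a function of $\kappa$. Integrating \eqref{eq:upper} over $\delta$ and using $\mathcal{E}\leq\Ub$ gives the upper bound. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

The condition on $\alpha+p/M$ fails only if the approximation error is exponentially small in the depth and the training set is also exponentially large.

This answers Q2. Under the conditions above, with $\alpha\geq(KNC)^{-\kappa L}$ and $\varepsilon$ below a constant, $\Theta(d(\alpha+\varepsilon)/\varepsilon^2)$ samples are necessary and sufficient for an expected estimation error of $\varepsilon\Ub$. This number does not depend on the SNR. At equal $C$, $L$, and $\alpha$, the FNN needs $\Theta(K^2N^2)$ times as many samples as the EdgeGNN, and $\Theta(K^2N^2/(H_\mathrm{conv}W_\mathrm{conv}))$ times as many as the CCNN.

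\subsection{Extension to Other Utilities, Activations, and Channels}

The upper bound is not specific to the sum rate. Part (b) below is the setting of \cite[Prop.~2]{zhao} for bounded channels and utilities, without the Frobenius norm condition.

\begin{proposition}\label{prop:ext}
Let $U$ be a utility and $\Ub$ a number such that $0\leq U(\bH,f(\bH))\leq U^\star(\bH)\leq\Ub$ for all $f\in\mathcal{F}$ and all channels in the support of the distribution. Let $\mathcal{A}\leq\alpha\Ub$, and let $U$ be $L_\mathrm{loss}$-Lipschitz in $\bV$.
\begin{itemize}
\item[(a)] For the DNNs in \eqref{eq:net}, the bound \eqref{eq:upper} holds with $p\ln(1+L_\mathrm{loss}/\Ub)$ added to $\Delta$.
\item[(b)] Suppose instead that $\mathcal{F}$ consists of the maps $f(\bH)=\bD^{(L)}$ with $\|\mathbf{W}^{(l)}\|_\sigma\leq s_l$ and with $L_\phi^{(l)}$-Lipschitz activations that vanish at zero. Let $\|\bH\|\leq B_H$ and $\Gamma=\prod_lL_\phi^{(l)}s_l$. Then \eqref{eq:upper} holds with
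\[
\Delta=p\ln\big(2+LL_\mathrm{loss}B_H\Gamma/\Ub\big)+p\ln(1/\epsilon_M)+\ln(1/\delta).
\]
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}. The covering argument in (b) is that of \cite{long}.
\end{proof}

Proposition~\ref{prop:upper} also applies to unbounded channels, such as Rayleigh fading, after replacing $\bH$ by $\mathbf{0}$ on the event $\mathcal{B}=\{\|\bH\|_\sigma^2>\rho\}$. This does not increase $\mathcal{A}$. It adds $M\Pr(\mathcal{B})$ to the failure probability and $\mathbb{E}[U^\star(\bH)1[\mathcal{B}]]$ to the bound.

\section{Conclusion}

We determined the order of the minimax estimation error of learning sum rate maximizing precoding with the EdgeGNN, the CCNN, and the FNN. Maximizing the empirical sum rate is optimal up to constant factors, the rate improves when the approximation error is small, and parameter sharing in the EdgeGNN saves a factor of order $K^2N^2$ in samples.

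These results are scaling laws. The constants are not optimized and are not suitable for numerical prediction. The lower bound is a worst case over channel distributions, and a particular model such as Rayleigh fading may be easier. It uses the absence of bias terms in the update equations of \cite{zhao}, and we have not proved it for the LCNN. When the additional size conditions of Proposition~\ref{prop:main} fail, our two bounds differ by logarithmic factors.

\appendices

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

We use the level set method of \cite{warren,km} to reduce an arbitrary number of channels to $p$ channels. Only then do we apply the layerwise count of \cite{bmm,bhlm}.

We need the following result \cite{bpr}. Given $s\geq p$ real polynomials of degree at most $D$ on $\mathbb{R}^p$, partition $\mathbb{R}^p$ according to their signs in $\{-,0,+\}$. The total number of connected components of all the parts is at most
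\begin{equation}\label{eq:bpr}
\sum_{j=0}^p\binom{s}{j}4^jD(2D-1)^{p-1}\leq(8eDs/p)^p .
\end{equation}

Fix $m\geq p$ channels and let $w=KNC$. Let $u$ range over the pairs of one of these channels and one hidden neuron. There are at most $mwL$ pairs. The pre-activation $z_u(\boldsymbol\theta)$ is locally Lipschitz on $\mathbb{R}^p$. A \emph{level set} is a set of the form $\{z_u=\text{constant}\}$.

\emph{Step 1: an intersection $Z$ of at most $p$ level sets has at most $L^p(8eLw)^{pL}$ components.}
At most $p$ channels are involved in $Z$, and they have at most $pw$ pre-activations in each layer. Once the signs in the earlier layers are fixed, the pre-activations of the next layer are polynomials of degree at most $L$. By \eqref{eq:bpr}, all the hidden pre-activations of these channels have at most $(8eLw)^{p(L-1)}$ sign vectors.

By induction on the layers, the set on which a given sign vector occurs is defined exactly by sign conditions on the corresponding polynomials. Its intersection with $Z$ is defined by sign conditions on at most $pwL$ polynomials, so it has at most $(8eL^2w)^p$ components. Summing over the sign vectors proves the claim.

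\emph{Step 2: counting activation patterns.}
For each pattern $\pi=(1[z_u>0])_u$ that occurs, choose a representative $\boldsymbol\theta_\pi$. Choose levels $0<\eta_{u,0}<\eta_{u,1}$ that are smaller than all the positive numbers $z_u(\boldsymbol\theta_\pi)$. A locally Lipschitz image of $\mathbb{R}^p$ in $\mathbb{R}^{p+1}$ has measure zero. Hence we can choose the levels so that no point lies in more than $p$ of the sets $\{z_u=\eta_{u,i}\}$. The sets
\[
E_\pi=\{\boldsymbol\theta:\ z_u\geq\eta_{u,1}\text{ whenever }\pi_u=1,\ \ z_u\leq\eta_{u,0}\text{ whenever }\pi_u=0\}
\]
are closed, nonempty, and pairwise disjoint.

Take a point of $E_\pi$ at which the largest number of defining inequalities are tight. Let $Z$ be the intersection of the corresponding level sets, with $Z=\mathbb{R}^p$ if there are none. By maximality, all the other inequalities are strict throughout $Z\cap E_\pi$. Thus $Z\cap E_\pi$ is open and closed in $Z$, and $E_\pi$ contains a whole component of $Z$. Different patterns give different components, since the $E_\pi$ are disjoint. There are at most $(2emwL/p)^p$ choices of $Z$. By Step 1, the number of patterns is at most
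\begin{equation}\label{eq:patterns}
(2emwL/p)^pL^p(8eLw)^{pL}.
\end{equation}

\emph{Step 3: threshold tests.}
Attach to each of the $m$ channels a test $1[U(\bH,f(\bH))\geq y]$. For a fixed pattern, the entries of $\bD^{(L)}=[\mathbf{d}_1,\ldots,\mathbf{d}_K]^\Hm$ are polynomials in $\boldsymbol\theta$ of degree at most $L$. The test is determined by the signs of $\|\bD^{(L)}\|^2$ and of
\[
\prod_k\Big(\|\bD^{(L)}\|^2+\sum_j|\bh_k^\Hm\mathbf{d}_j|^2\Big)-e^y\prod_k\Big(\|\bD^{(L)}\|^2+\sum_{j\neq k}|\bh_k^\Hm\mathbf{d}_j|^2\Big).
\]
Both have degree at most $2KL$. By \eqref{eq:bpr}, each pattern allows at most $(32eKLm/p)^p$ vectors of test outcomes. With \eqref{eq:patterns}, there are at most $(Bm/p)^{2p}$ such vectors in total, where $B^2=64e^2KwL^3(8eLw)^L$.

\emph{Step 4: packing.}
We use Dudley's random sampling argument. Suppose that a random test separates each pair among $T$ policies with probability at least $\gamma\in(0,1]$. Draw $m=\max\{p,\lceil2\gamma^{-1}\ln T\rceil\}$ independent tests. They separate all pairs with positive probability, so $T\leq(Bm/p)^{2p}$. For $x=T^{1/(2p)}$, this gives $x\leq B(2+4\gamma^{-1}\ln x)\leq6B\sqrt{x}/\gamma$. Hence
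\begin{equation}\label{eq:pack}
T\leq(6B/\gamma)^{4p}.
\end{equation}
Now draw $\bH$ from $Q$, and draw $y$ uniformly from $[0,\Ub]$. The test separates $f$ and $f'$ with probability $\|g_f-g_{f'}\|_{L_1(Q)}\geq\|g_f-g_{f'}\|_{L_2(Q)}^2$. So \eqref{eq:pack} with $\gamma=\epsilon^2$ bounds every $\epsilon$-packing, and a maximal packing is a cover. Since $\ln(6B)=\cO(L\ln(KNCL))$, the lemma follows. \hfill$\square$

\section{Proofs of Propositions~\ref{prop:upper} and~\ref{prop:ext}}\label{app:upper}

We follow the localization argument of \cite{bbm}. Write $Pg$ and $P_Mg$ for the true and empirical means. Let $\mathcal{G}'$ be a class of $[0,1]$-valued functions with $\mathcal{N}(\mathcal{G}',\epsilon)\leq(A/\epsilon)^v$ for $0<\epsilon\leq1$, where $A\geq e$ and $v\geq1$. Suppose that $Pg^2\leq\sigma^2\leq1$ on $\mathcal{G}'$, and let $Z=\sup_{\mathcal{G}'}|P_Mg-Pg|$. Then \cite[Cor.~5.1]{cck} gives
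\begin{equation}\label{eq:cck}
\mathbb{E}Z\leq c\Big(\sigma\sqrt{v\ln(A/\sigma)/M}+v\ln(A/\sigma)/M\Big).
\end{equation}
By \cite{bousquet}, with probability at least $1-\delta$,
\begin{equation}\label{eq:bousq}
Z\leq2\mathbb{E}Z+\sigma\sqrt{2\ln(1/\delta)/M}+2\ln(1/\delta)/M.
\end{equation}

Suppose that $\mathcal{N}(\mathcal{G},\epsilon)\leq(A/\epsilon)^v$ with $A\geq e$ and $v\geq p$. For a constant $c_2\geq6$ chosen below, put
\[
\Delta'=v\ln(A/\epsilon_M)+\ln(1/\delta),\qquad\tau=\alpha+c_2\Delta'/M,\qquad
\mathcal{G}'=\{sg:\ g\in\mathcal{G},\ 0\leq s\leq1,\ sPg\leq2\tau\}.
\]
The covering numbers of $\mathcal{G}'$ are at most $(2A/\epsilon)^{v+1}$. We may take $\sigma^2=\min\{1,2\tau\}$, so that $\sigma\geq\epsilon_M$. By \eqref{eq:cck} and \eqref{eq:bousq}, with probability at least $1-\delta$,
\[
Z\leq\xi\triangleq c_3\big(\sqrt{\tau\Delta'/M}+\Delta'/M\big),
\]
where $c_3$ does not depend on $c_2$. Since $\Delta'/M\leq\tau/c_2$, we can fix $c_2$ so that $\xi\leq\tau/3$. Also, $1/M\leq\tau/6$.

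Let $\alpha_0=\inf_\mathcal{G}Pg=\mathcal{A}/\Ub\leq\alpha$ and $\hat g=g_{\hat f}$. Functions that nearly attain this infimum belong to $\mathcal{G}'$. On the event above, therefore,
\[
P_M\hat g\leq\alpha_0+\xi+1/M\leq3\tau/2.
\]
If $P\hat g>2\tau$, then $(2\tau/P\hat g)\hat g\in\mathcal{G}'$. This would give $P_M\hat g\geq2\tau-\xi\geq5\tau/3$, a contradiction. Hence $\hat g\in\mathcal{G}'$, and
\[
\mathcal{E}(\hat f)/\Ub=P\hat g-\alpha_0\leq2\xi+1/M\leq c\big(\sqrt{\alpha\Delta'/M}+\Delta'/M\big).
\]
By Lemma~\ref{lem:cover}, we can take $v=8p$ and $\ln A=\cO(L\ln(KNCL))$. This proves Proposition~\ref{prop:upper}.

For Proposition~\ref{prop:ext}(a), we change the tests in Appendix~\ref{app:cover}. Draw $\bH$ from $Q$, draw one of the $2KN$ real output coordinates $i$ uniformly, and draw $y$ uniformly from $[-1,1]$. Test whether $f(\bH)_i\geq y$. The outcome is determined by the signs of $D_i^{(L)}$ and $(D_i^{(L)})^2-y^2\|\bD^{(L)}\|^2$, so the count in Step 3 remains valid. Two policies whose regrets are $\epsilon$ apart in $L_2(Q)$ are separated with probability at least $\gamma=\epsilon^2/(4KN\max\{1,L_\mathrm{loss}/\Ub\})$. Then \eqref{eq:pack} gives the required covering bound.

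For (b), the weight matrices of layer $l$ form a ball of radius $s_l$ in a normed space of dimension at most $qC_lC_{l-1}$. For $\eta\leq1$, this ball contains an $\eta s_l$-net with at most $(3/\eta)^{qC_lC_{l-1}}$ points. Replacing the layers by net points one at a time moves the output by at most $L\eta B_H\Gamma$. So we can take $v=p$ and $A=3\max\{1,LL_\mathrm{loss}B_H\Gamma/\Ub\}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:inst}}\label{app:inst}

We use two facts. A positive sum rate increases strictly when $\bV$ or $\bH$ is scaled up. If $\bH$ is block diagonal, then deleting the entries of $\bV$ outside the nonzero blocks of $\bH$ preserves all useful signals, and it increases neither the interference nor the power.

Let $\epsilon_0$ be a small absolute constant, determined in the first part of the proof, and let $\rho_0=8\epsilon_0^{-6}$.

\subsection{The Case $\rho\geq\rho_0$}

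Put
\[
J=\min\{\lfloor r/2\rfloor,\lfloor\rho/\rho_0\rfloor\}\geq1,\qquad\epsilon=(8J/\rho)^{1/6}\leq\epsilon_0,\qquad\ell=\ln\epsilon^{-2}.
\]
Then $J\ell\geq c\Ub$. Indeed, if $J=\lfloor r/2\rfloor$, then $\Ub\leq3J\ln(1+4\epsilon^{-6})$. Otherwise, $\Ub\leq\rho\leq2\rho_0J$.

We first study one block with two users, two antennas, and the nearly parallel unit channels
\[
\bh_1=(1,0)^\mathsf{T},\qquad\bh_2=(\omega,\epsilon)^\mathsf{T},\qquad\omega=\sqrt{1-\epsilon^2}.
\]
Note that $\|\bh_1-\bh_2\|\leq2\epsilon$. For $\beta\in[2,3]$, let $\tau_0^2=\epsilon^{-1}$ and $\tau_1^2=\epsilon^{-2\beta}$. Let $\bX=[\mathbf{x}_1,\mathbf{x}_2]^\Hm$ be a precoder of any power, and let $u_i(\bX)$ be its sum rate when the channels are multiplied by $\tau_i$. Define
\[
z_{kj}=\bh_k^\Hm\mathbf{x}_j,\qquad\Lambda(\bX)=\lambda u_1(\bX)+(1-\lambda)u_0(\bX)-\|\bX\|^2,\qquad
\mathcal{K}=\{\bX:\ |z_{11}|,|z_{22}|\leq4\epsilon\|\bX\|\}.
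\]
In Steps 1--3, $(\lambda,\beta)\in[2/5,3/5]\times[2,3]$. All estimates are uniform on this rectangle as $\epsilon\to0$.

\emph{Step 1: outside $\mathcal{K}$, nothing beats serving one user.}
The maximum of $\Lambda$ over precoders that serve one user is
\[
\Phi_\mathrm{B}=\max_{P\geq0}\big[\lambda\ln(1+\tau_1^2P)+(1-\lambda)\ln(1+\tau_0^2P)-P\big]=\Big(\lambda\beta+\frac{1-\lambda}{2}\Big)\ell+\cO(1).
\]
By strict concavity, the maximizing power $P_\mathrm{B}$ is unique and continuous in $(\lambda,\beta)$. The first order condition gives $1-\epsilon\leq P_\mathrm{B}\leq1$. Let $\bX_\mathrm{B}$ be a corresponding precoder.

Suppose that $\bX\notin\mathcal{K}$ and $\Lambda(\bX)>\Phi_\mathrm{B}$. By symmetry, assume $|z_{11}|\geq|z_{22}|$. Then $|z_{21}|\geq|z_{11}|-2\epsilon\|\bX\|\geq|z_{11}|/2$, so the rate of user 2 is at most $\ln5$. Thus $u_i(\bX)\leq\ln\tau_i^2+\ln(\epsilon+|z_{11}|^2)+\ln5$. Comparing with the choice $P=1$ in $\Phi_\mathrm{B}$ gives
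\[
\ln(\epsilon+|z_{11}|^2)-\|\bX\|^2\geq-1-\ln5.
\]
As $|z_{11}|\leq\|\bX\|$, for small $\epsilon$ this forces $\|\bX\|^2\leq5$, $|z_{11}|^2\geq1/16$, and $|z_{21}|^2\geq1/64$.

Let $\bX'=[\mathbf{x}_1,\mathbf{0}]^\Hm$. We have $|z_{22}|^2\leq2|z_{12}|^2+8\epsilon^2\|\mathbf{x}_2\|^2$ and $|z_{12}|^2\leq5$. By concavity of the logarithm, for small $\epsilon$,
\begin{align*}
u_i(\bX)-u_i(\bX')&\leq\frac{|z_{22}|^2}{|z_{21}|^2}+\frac{|z_{12}|^2}{|z_{11}|^2}-\ln(1+\tau_i^2|z_{12}|^2)\\
&\leq512\epsilon^2\|\mathbf{x}_2\|^2+\Big(144-\frac{\ln(1+5/\epsilon)}{5}\Big)|z_{12}|^2\leq\|\mathbf{x}_2\|^2 .
\end{align*}
Hence $\Lambda(\bX)\leq\Lambda(\bX')\leq\Phi_\mathrm{B}$, a contradiction. So $\Lambda\leq\Phi_\mathrm{B}$ outside $\mathcal{K}$.

\emph{Step 2: in $\mathcal{K}$, the maximizer is unique up to phases.}
Choose the phases of $\mathbf{x}_1,\mathbf{x}_2$ so that $z_{kk}=\epsilon y_k$ with $y_k\geq0$. Write $z_{12}=w_1/\tau_1$, $z_{21}=w_2/\tau_1$, and $\varsigma=1/(\tau_1\epsilon)\leq\epsilon$. Direct substitution gives
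\begin{align*}
u_1&=2(\beta-1)\ell+\sum_{k=1}^2\ln\Big(\varsigma^2+\frac{y_k^2}{1+|w_k|^2}\Big),\qquad
u_0=\sum_{k=1}^2\ln\Big(1+\frac{\epsilon y_k^2}{1+\epsilon\varsigma^2|w_k|^2}\Big),\\
\|\bX\|^2&=\sum_{k=1}^2\big(y_k^2+\varsigma^2|w_k|^2\big)-2\omega\varsigma\,\mathrm{Re}(y_1w_2+y_2w_1).
\end{align*}
Let $\tilde\Lambda=\Lambda-2\lambda(\beta-1)\ell$. The point $y_k=1$, $w_k=0$ lies in $\mathcal{K}$ and has $\tilde\Lambda\geq-2$. In $\mathcal{K}$ we have $y_k\leq4\|\bX\|$. So $u_0\leq32\epsilon\|\bX\|^2\leq\|\bX\|^2/2$, and each logarithm in the formula for $u_1$ is at most $\ln(1+16\|\bX\|^2)$.

Consequently, $\tilde\Lambda\geq-2$ bounds $\|\bX\|$ from above, and then bounds each of those two logarithms from below, by absolute constants. For small $\epsilon$, all maximizers of $\Lambda$ on $\mathcal{K}$ thus lie in a fixed compact subset of $\{(y,w):y_1,y_2>0\}$. On such subsets, $\tilde\Lambda$ converges uniformly, together with its first two derivatives, to
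\[
\sum_{k=1}^2\big[\lambda\ln y_k^2-\lambda\ln(1+|w_k|^2)-y_k^2\big].
\]
This function has the unique maximizer $y_k^2=\lambda$, $w_k=0$. That point lies in $\mathcal{K}$, and the Hessian there is negative definite. For small $\epsilon$, all maximizers of $\Lambda$ on $\mathcal{K}$ therefore lie in a ball on which $\tilde\Lambda$ is strictly concave. Hence there is only one, $\bX_\mathrm{A}$, up to phases. By uniqueness and compactness, its power $P_\mathrm{A}$ and its value $\Phi_\mathrm{A}$ are continuous in $(\lambda,\beta)$. They satisfy
\[
P_\mathrm{A}=2\lambda+o(1),\qquad\Phi_\mathrm{A}=2\lambda(\beta-1)\ell+\cO(1).
\]

\emph{Step 3: a tie at equal power.}
Steps 1 and 2 give $\max\Lambda=\max\{\Phi_\mathrm{A},\Phi_\mathrm{B}\}$ and
\[
P_\mathrm{A}-P_\mathrm{B}=2\lambda-1+o(1),\qquad
(\Phi_\mathrm{A}-\Phi_\mathrm{B})/\ell=\lambda(\beta-2)-(1-\lambda)/2+o(1).
\]
The first function is negative at $\lambda=2/5$ and positive at $\lambda=3/5$. The second is negative at $\beta=2$ and positive at $\beta=3$. The Poincar\'e--Miranda theorem \cite{kulpa} states that two continuous functions with these signs on the sides of a rectangle have a common zero. At such a zero $(\lambda_0,\beta_0)$, both $\bX_\mathrm{A}$ and $\bX_\mathrm{B}$ are global maximizers of $\Lambda$, and they have the same power.

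\emph{Step 4: many blocks.}
Let $\bH_0$ be block diagonal with $J$ copies of $[\bh_1,\bh_2]^\Hm$, padded with zeros. For any $P>0$, $\lambda\in[0,1]$, and $\|\bV\|\leq1$, restricting $\sqrt{JP}\,\bV$ to the blocks gives
\begin{equation}\label{eq:dual}
\lambda U(\tau_1\sqrt{JP}\,\bH_0,\bV)+(1-\lambda)U(\tau_0\sqrt{JP}\,\bH_0,\bV)\leq J(\max\Lambda+P).
\end{equation}
If $\bX$ maximizes $\Lambda$ and $\|\bX\|^2=P$, then equality holds at $\bV(\bX)=\mathrm{diag}(\bX,\ldots,\bX,\mathbf{0})/(\sqrt{J}\|\bX\|)$. For $P\leq2$, we have $\tau_i^2JP\|\bH_0\|_\sigma^2\leq4J\epsilon^{-6}=\rho/2$. The triples of entries below take at most five values.

For (a), use $(\lambda_0,\beta_0)$ and set $t_i=\tau_i\sqrt{JP_\mathrm{B}}$, $\bV_1=\bV(\bX_\mathrm{A})$, and $\bV_0=\bV(\bX_\mathrm{B})$. By \eqref{eq:dual}, both precoders maximize $F_{\lambda_0}=U_0+\lambda_0G$. Hence
\[
G(\bV_1)-G(\bV_0)=J\,[u_0(\bX_\mathrm{B})-u_0(\bX_\mathrm{A})]/\lambda_0\geq J(\ell/2-\cO(1))\geq J\ell/3.
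\]

For (b), set $\beta=3$, and let $\bX_i$ maximize $u_i(\bX)-\|\bX\|^2$. The point $y_k=1$, $w_k=0$ shows that the maximum is at least $4\ell-2$ for $i=1$. Serving one user shows that it is at least $\ell/2-1$ for $i=0$. In particular, $P_i=\|\bX_i\|^2>0$. The derivative of $u_i(\sqrt{s}\,\bX_i)$ at $s=1$ is at most $2$, and by optimality it equals $P_i$. So $P_i\leq2$.

Set $t_i=\tau_i\sqrt{JP_i}$ and $\bV_i=\bV(\bX_i)$. By \eqref{eq:dual} with $\lambda=i$, the precoder $\bV_i$ maximizes $U_i$, and $U_0(\bV_0)+U_1(\bV_1)\geq J(9\ell/2-3)$. On the other hand, monotonicity in the gain and \eqref{eq:dual} with $\lambda=1/2$, $P=2$ give $U_0(\bV)+U_1(\bV)\leq J(4\ell+\cO(1))$ for all $\bV$. The gap is again at least $J\ell/3$.

\subsection{The Case $1\leq\rho<\rho_0$}

Here $\Ub\leq\rho_0$, so it suffices to find fixed instances with positive gaps. We use three users and two antennas, and pad with zeros. Let $\mathbf{e}_1,\mathbf{e}_2$ be the standard basis and $\mathbf{e}_3=(\mathbf{e}_1+\mathbf{e}_2)/\sqrt2$. For small $\zeta>0$, take
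\[
\bh_1=\sqrt{1-\zeta}\,\mathbf{e}_1,\quad\bh_2=\sqrt{1-\zeta}\,\mathbf{e}_2,\quad\bh_3=\mathbf{e}_3,\qquad t_i^2=s_i\zeta,\quad s_0=2,\quad s_1=5.
\]
Let $a_{kj}=|\mathbf{e}_k^\Hm\bv_j|^2$ and $\Xi(\bV)=1-\sum_ka_{kk}\geq0$. Taylor expansion of \eqref{eq:rate} gives, uniformly on $\|\bV\|\leq1$,
\begin{align*}
\tilde U_i&\triangleq(U_i-s_i\zeta)/\zeta^2+s_i^2/2=-s_i\Xi/\zeta+\chi_i+\cO(\zeta),\\
\chi_i&=-s_i(a_{11}+a_{22})+s_i^2\Big(\frac12-\frac12\sum_ka_{kk}^2-\sum_{k\neq j}a_{kk}a_{kj}\Big).
\end{align*}
We have $\Xi=0$ exactly when $\bv_k=\sqrt{\pi_k}\,\mathbf{e}_k$ up to phases, with $\pi_1+\pi_2+\pi_3=1$. In that case, $\chi_i=-s_i(\pi_1+\pi_2)+s_i^2\pi_1\pi_2$. For fixed $\pi_1+\pi_2$, any convex combination of $\chi_0$ and $\chi_1$ is largest at $\pi_1=\pi_2$, and the resulting value is strictly convex in $\pi_1+\pi_2$. Its maximizers on $\{\Xi=0\}$ therefore have $(\chi_0,\chi_1)=(0,0)$ or $(-1,5/4)$. The first pair is strictly better when $\chi_1$ has weight $\lambda=1/3$, and the second when $\lambda=2/3$.

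Consider maximizers $\bV$ of $F_\lambda$ along any sequence with $\zeta\to0$, $\lambda\to\bar\lambda$, and $\bV\to\bar\bV$. Comparison with fixed points of $\{\Xi=0\}$ shows that $\Xi(\bar\bV)=0$, and that $\bar\bV$ maximizes $\bar\lambda\chi_1+(1-\bar\lambda)\chi_0$ on this set. Comparison with $\bar\bV$ itself then shows that $\Xi(\bV)/\zeta\to0$.

By compactness, we can fix $\zeta\leq1/30$ with the following property. For each $\lambda\in[1/3,2/3]$, every maximizer of $F_\lambda$ has $(\tilde U_0,\tilde U_1)$ within $0.1$, in each coordinate, of one of the two pairs. Only the first pair occurs at $\lambda=1/3$, and only the second at $\lambda=2/3$.

The two sets of $\lambda$ at which these pairs occur are closed and nonempty, and they cover the interval. So they meet at some $\lambda_0$. Two corresponding maximizers give (a), with gap at least $1.8\zeta^2$. Moreover, $\max\tilde U_0\geq-0.1$, $\max\tilde U_1\geq1.15$, and $\max(\tilde U_0+\tilde U_1)\leq0.45$. Thus maximizers of $U_0$ and $U_1$ give (b), with gap at least $0.6\zeta^2$.

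All these maximizers have unit norm, the triples of entries take at most seven values, and $t_i^2\|\bH_0\|_\sigma^2\leq15\zeta\leq\rho/2$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:mem}}\label{app:mem}

We adapt the bit extraction technique of \cite{bmm,bhlm}. The use of many input positions to gain a logarithmic factor appears in \cite{morris,sep}. Here this gain is obtained in every layer, and the DNN has no biases.

Let $R\geq1$ be an integer and $T$ a power of two. We build a DNN with $\cO(R)$ features per layer and $\cO(T)$ layers.

\emph{Indices.}
Give each edge an index $u\in[S]$. For the EdgeGNN and the FNN, the indices enumerate the edges. For the CCNN, they enumerate the residues of $(k,n)$ modulo $(H_\mathrm{conv},W_\mathrm{conv})$, so that every convolution window contains each index once.

Let $(S_1,S_2)$ be $(1,1)$ for the EdgeGNN, $(S,1)$ for the CCNN, and $(S,S)$ for the FNN. In one layer, the matrices that carry features from index $u\in[S_1]$ to index $v\in[S_2]$ can be prescribed independently. For the EdgeGNN, we do this with $\mathbf{P}=\mathbf{Q}=\mathbf{0}$. In all cases, $S_1S_2\geq q/3$.

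\emph{Basic operations.}
The identities
\[
x=\frac{\phi(x)-\phi(-x)}{1+\nu},\qquad x_+=\frac{\phi(x)+\nu\phi(-x)}{1-\nu^2}
\]
let us copy features, form linear combinations, and take positive parts on every edge, at the cost of doubling the width.

If a feature depends only on the index, then its sum over $[S]$ can be placed on every edge in at most two layers. The EdgeGNN sums over rows and then over columns, the CCNN uses a constant kernel, and the FNN sums directly.

Once a feature equal to $1$ is available, integers can be compared exactly by $1[x\geq y]=(x-y+1)_+-(x-y)_+$. This also gives $1[x=y]$. A bit $e$ and a number $x$ with a known bound $|x|\leq X$ can be multiplied by $ex=(x+X-2X(1-e))_+-Xe$.

Finally, let $x$ be an integer that is the same on all edges, and let $Y$ be a fixed positive integer with $0\leq x<SRY$. Then
\begin{equation}\label{eq:div}
\lfloor x/Y\rfloor=\sum_{u\in[S]}\sum_{j=1}^R1[x\geq(uR+j)Y].
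\end{equation}
Given the features $1$ and $u$, the quotient and the remainder thus take $\cO(1)$ layers and $\cO(R)$ features.

\emph{Channels.}
Let $s=\lfloor\log_2(SR)\rfloor$, and let $\mathcal{I}$ consist of all tuples
\[
a=(u^*,v^*,i^*,j^*,l^*,\tau^*,\beta^*)\in[S_1]\times[S_2]\times[R]^2\times[T]^2\times[s].
\]
Let $\bar a$ be the mixed radix integer code of the first six components, with $l^*$ and $\tau^*$ written in binary. Let $Y_a=2^{\beta^*}$.

The \emph{type} of an edge is its triple of entries in $\bH_0,\bV_0,\bV_1$. Choose a real matrix $\tilde\bH$ close to $\bH_0$ that is constant on each type and has different values on different types. On an edge $(k,n)$ with index $u$, set
\[
(\bH_a)_{k,n}=\tilde H_{k,n}+\eta\,uY_a+\sqrt{-1}\,\eta\,(\bar a+u).
\]
Take $\eta>0$ so small that all $\bH_a$ lie in the given neighborhood, and the real parts of different types lie in disjoint closed intervals.

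Fix $b\in\{0,1\}^\mathcal{I}$. On input $\bH_a$, the DNN proceeds in four stages.

\emph{Stage 1: decoding.}
The imaginary part gives $\bar a+u$. Subtracting its mean over $[S]$ gives $u-(S-1)/2$. The sum of the positive parts of these numbers is a positive constant that does not depend on $a$. Rescaling it gives the feature $1$, and hence also $u$ and $\bar a$.

Since the intervals are disjoint, $uY_a$ and the real and imaginary parts of $(\bV_0)_{k,n}$ and $(\bV_1)_{k,n}$ are continuous piecewise linear functions of the real part of the input. They have at most $14$ breakpoints, so they take $\cO(1)$ features and layers. Summing $uY_a$ over $[S]$ and rescaling gives $Y_a$.

We then apply \eqref{eq:div} to $\bar a$ a total of $4+2\log_2T$ times, starting from the most significant digit. This recovers $u^*,v^*,i^*,j^*,l^*,\tau^*$ on all edges. The binary digits of $l^*$ and $\tau^*$ are accumulated as they appear.

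\emph{Stage 2: reading a word.}
Define the integers
\[
w(u,v,i,j,l)=\sum_{\tau\in[T],\,\beta\in[s]}b_{(u,v,i,j,l,\tau,\beta)}\,2^{s\tau+\beta}<2^{sT}.
\]
For each $l\in[T]$ in turn, form the $R$ features $1[u=u^*]1[j=j^*]$, $j\in[R]$. Apply a layer whose matrix from index $u\in[S_1]$ to index $v\in[S_2]$ has $(i,j)$ entry $w(u,v,i,j,l)$. Every resulting value is zero or one of the words. Feature $i^*$ at index $v^*$ equals $w(u^*,v^*,i^*,j^*,l)$.

Multiply feature $i$ at index $v$ by the bit $1[v=v^*]1[i=i^*]1[l=l^*]$. Sum over $i$ and $v$, and add the result to an accumulator. After $\cO(T)$ layers, every edge holds $w(u^*,v^*,i^*,j^*,l^*)$.

\emph{Stage 3: extracting a bit.}
Apply \eqref{eq:div} $T$ times to obtain the base $2^s$ digits of this word one after another. Retain only the digit $x$ in position $\tau^*$. Since $x<2^s\leq SR$, its bit in position $\beta^*$ is
\[
b_a=\sum_{u\in[S]}\sum_{j\in[R]}\Big(1\big[x\geq2R\,uY_a+(2j+1)Y_a\big]-1\big[x\geq2R\,uY_a+(2j+2)Y_a\big]\Big).
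\]
The thresholds are linear in the stored features $uY_a$ and $Y_a$, so this last step takes $\cO(1)$ layers.

\emph{Stage 4: output.}
The DNN outputs $\bV_0+b_a(\bV_1-\bV_0)=\bV_{b_a}$. This has unit norm, so normalization does not change it.

The construction uses at most $c_4R$ features and $c_4T$ layers. Take $R=\lfloor C/c_4\rfloor$, and let $T$ be the largest power of two not exceeding $L/c_4$. Pad with zero features and copying layers. If $C,L\geq c_1$ for a large enough $c_1$, then $|\mathcal{I}|=S_1S_2R^2T^2s\geq cd$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use Assouad's hypercube method, with distributions patterned on \cite{ehkv,dl}. Take an instance and a number $\xi>0$, and let $I=|\mathcal{I}|$. By continuity, the channels in Lemma~\ref{lem:mem} can be chosen so that
\[
t_i^2\|\bH_a\|_\sigma^2\leq\rho,\qquad|U(t_i\bH_a,\bV)-U_i(\bV)|\leq\xi\qquad\text{for all }a,\ i,\text{ and }\|\bV\|\leq1.
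\]

Given $\mu,\lambda^{(0)},\lambda^{(1)}\in[0,1]$ and $b\in\{0,1\}^\mathcal{I}$, define a channel distribution $P_b$ as follows. With probability $1-\mu$, let $\bH=\mathbf{0}$. Otherwise, draw $a$ uniformly from $\mathcal{I}$. Then let $\bH=t_1\bH_a$ with probability $\lambda^{(b_a)}$, and $\bH=t_0\bH_a$ with the remaining probability.

A scale invariant policy $\hat f$ uses the precoder $\hat f(\bH_a)$ at both gains. Comparing it with $f_b$ under $P_b$ gives
\begin{equation}\label{eq:assouad}
\mathcal{E}(\hat f)\geq\frac{\mu}{I}\sum_{a\in\mathcal{I}}\Psi_{b_a}\big(\hat f(\bH_a)\big)-2\xi,\qquad
\Psi_i(\bV)\triangleq F_{\lambda^{(i)}}(\bV_i)-F_{\lambda^{(i)}}(\bV).
\end{equation}
We average the expectation of \eqref{eq:assouad} over a uniform $b$. In the term indexed by $a$, fix all the other coordinates of $b$. Let $\mathbb{E}_0$ and $\mathbb{E}_1$ be the expectations for $b_a=0$ and $b_a=1$, and let $\mathrm{TV}$ be the total variation distance between the two laws of the training set. It remains to bound
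\[
\bar\Psi=\tfrac12\mathbb{E}_0\Psi_0(\hat f(\bH_a))+\tfrac12\mathbb{E}_1\Psi_1(\hat f(\bH_a))
\]
from below.

\emph{The term $d/M$.}
Use the instance of Lemma~\ref{lem:inst}(b), with $\lambda^{(i)}=i$ and $\mu=\min\{1,I/(2M)\}$. The policy $f_b$ is within $2\xi$ of optimal on every channel in the support of $P_b$. Hence $P_b\in\mathcal{P}(\rho,\alpha)$ when $2\xi\leq\alpha\Ub$.

The two training sets can be coupled to agree unless $a$ is drawn, so $\mathrm{TV}\leq M\mu/I\leq1/2$. The functions $\Psi_0,\Psi_1$ are nonnegative and $\Psi_0+\Psi_1\geq c_0\Ub$. Therefore $\bar\Psi\geq c_0\Ub(1-\mathrm{TV})/2$, and some $b$ satisfies
\begin{equation}\label{eq:lb1}
\mathbb{E}\,\mathcal{E}(\hat f)\geq\frac{c_0\Ub}{4}\min\Big\{1,\frac{I}{2M}\Big\}-2\xi.
\end{equation}

\emph{The term $\sqrt{\alpha d/M}$.}
If $\alpha<I/M$, then $\sqrt{\alpha I/M}\leq I/M$, and \eqref{eq:lb1} suffices. Otherwise, use the instance of Lemma~\ref{lem:inst}(a) with
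\[
\mu=\alpha,\qquad\lambda^{(i)}=\lambda_0+(2i-1)\gamma,\qquad\gamma=\frac{c_0}{16}\sqrt{\frac{I}{\alpha M}}\leq\frac1{16}.
\]
Then $\mathcal{A}\leq\mathcal{R}(f^\star)\leq\alpha\Ub$, so $P_b\in\mathcal{P}(\rho,\alpha)$.

Both $\lambda^{(i)}$ lie in $[1/4,3/4]$, so the Kullback--Leibler divergence between the two Bernoulli laws is at most $32\gamma^2$. The divergence between the two laws of the training set is then at most $32\gamma^2\alpha M/I=c_0^2/8$. Pinsker's inequality gives $\mathrm{TV}\leq c_0/4$.

Since $\bV_i$ maximizes $F_{\lambda_0}$, we have $\Psi_i(\bV)\geq(2i-1)\gamma[G(\bV_i)-G(\bV)]$ for all $\bV$. Using $|G|\leq\Ub$, we obtain
\[
\bar\Psi\geq\frac\gamma2\big[G(\bV_1)-G(\bV_0)\big]-\gamma\Ub\,\mathrm{TV}\geq\frac{\gamma c_0\Ub}{4}.
\]
Thus some $b$ satisfies
\begin{equation}\label{eq:lb2}
\mathbb{E}\,\mathcal{E}(\hat f)\geq\frac{c_0^2\Ub}{64}\sqrt{\frac{\alpha I}{M}}-2\xi.
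\end{equation}
Since $\xi$ can be taken arbitrarily small and $I\geq cd$, the larger of \eqref{eq:lb1} and \eqref{eq:lb2} proves the proposition. \hfill$\square$

\end{document}
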